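# Finitely Many Dual Functions up to Symmetry for Conic Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolsey proved that, for an integer linear program with a rational matrix, one finite list of subadditive functions solves the dual for all right-hand sides. We ask when this remains true for conic programs if functions that differ by a symmetry of the problem are identified. We answer the question for pure integer programs with an invertible constraint matrix, over an arbitrary full-dimensional, closed and pointed convex cone. A finite list exists if and only if the symmetry group has a rational polyhedral fundamental domain and contains no unipotent element other than the identity. For the semidefinite cone of order at least two and an invertible rational matrix, a set of right-hand sides admits a finite list exactly when it has bounded denominators.

## 1 Introduction

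A strong dual provides an optimal dual solution for each instance of a problem. It is natural to ask how many different solutions are needed as the instance varies. For integer linear programs with a fixed rational matrix, finitely many subadditive functions suffice for all right-hand sides [15]; see also [5, 7].

Morán, Dey and Vielma [12] extended subadditive duality to conic programs, and Kocuk and Morán [9] weakened their hypothesis. In [12, Section 6], a conic version of Wolsey's theorem is judged unlikely, because the integer hull of the region $x_2\ge x_1^2$ has infinitely many facets. However, all those facets are images of a single one under powers of the map
$$(x_1,x_2)\mapsto(x_1+1,\;x_2+2x_1+1).$$
This suggests the question studied here: *does Wolsey's theorem hold up to symmetry?*

We give a complete answer when the constraint matrix is invertible, that is, when the continuous relaxations are the translates of one cone. Two conditions are involved. The first is that the symmetries cover the interior of the cone by copies of one rational polyhedral cone. The second is that no symmetry is a shear. Thus a shear like the one above can account for all facets of one hull, but it rules out a list that works for all right-hand sides.

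The closest work in optimization is that of De Loera, Marsters, Xu and Zhang [6] and of Blekherman, De Loera, Xu and Zhang [3]. They introduced finite generation up to symmetry for the semigroup of integer points of a cone, and [6] extends total dual integrality to that setting. Our problem involves all real translates of the cone at once. Santana and Dey [14] found families of dual functions that suffice for bounded sets and for planar conic sections; those families are infinite. Our main tool is Looijenga's reduction theory [10], which extends that of Ash [1]. Proposition 1 below is close to Looijenga's analysis of the stabilizers of faces, but we prove the form we need directly.

The paper is organized as follows. Section 2 states the main results and Section 3 contains preliminary results. In Section 4 we prove a proximity theorem for cones without unipotent symmetries. Section 5 proves the characterization, and Section 6 applies it to the standard cones. Section 7 contains some remarks.

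## 2 Notation, definitions and main results

Let $K\subseteq\mathbb R^n$ be a *regular* cone, that is, full-dimensional, closed, convex and pointed. Let $K_*$ be its dual cone, and write $u\succeq v$ if $u-v\in K$. Let $A\in\mathbb R^{n\times n}$ be invertible, with columns $A^i$. Let $\mathcal F$ be the set of subadditive functions $\mathbb R^n\to\mathbb R$ that are nondecreasing with respect to $\succeq$. The primal problem and its dual [12] are
$$(\mathcal P)\qquad \inf\{c\cdot x:\ x\in S(b)\},\qquad S(b)=\{x\in\mathbb Z^n:\ Ax\succeq b\},$$
$$(\mathcal D)\qquad \sup\{g(b):\ g(\pm A^i)=\pm c_i\ \ \forall i,\ \ g(0)=0,\ \ g\in\mathcal F\}.$$

**Definition 1** (Symmetry). *A symmetry is a linear map $T$ with $TK=K$ and $TA\mathbb Z^n=A\mathbb Z^n$. The symmetries form a group $\Gamma$. An element $T$ is called unipotent if $T\ne I$ and $(T-I)^n=0$.*

If $g\in\mathcal F$ and $T\in\Gamma$, then $g\circ T\in\mathcal F$.

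**Definition 2** (Wolsey list). *A finite set $G\subseteq\mathcal F$ is a Wolsey list for $B\subseteq\mathbb R^n$ if, for all $b\in B$ and $c\in\mathbb Z^n$ such that $(\mathcal P)$ is finite, $(\mathcal D)$ has an optimal solution of the form*
$$\Big(\sum_{g\in G}\lambda_g\,g\Big)\circ T,\qquad \lambda\ge0,\quad T\in\Gamma .$$

**Definition 3** (Polyhedral type). *The group $\Gamma$ is of polyhedral type if there is a cone $\Pi\subseteq K$, generated by finitely many points of $A\mathbb Z^n$, such that $\operatorname{int}K\subseteq\Gamma\Pi$.*

This is equivalent to the existence of a rational polyhedral fundamental domain [10].

A *facet normal for $b$* is a primitive vector $\pi\in\mathbb Z^n$ whose minimum over $S(b)$ is attained at $n$ affinely independent points. A symmetry $T$ acts on such vectors by the matrix $(A^{-1}TA)^t$.

**Theorem 1** (Wolsey's theorem up to symmetry). *Let $K$ be a regular cone and let $A$ be invertible. The following are equivalent.*

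1. *There is a Wolsey list for $\mathbb R^n$.*
2. *There is a Wolsey list for some dense subset of $\mathbb R^n$.*
3. *$\Gamma$ is of polyhedral type, and the facet normals for all $b\in\mathbb R^n$ lie in finitely many orbits.*
4. *$\Gamma$ is of polyhedral type and has no unipotent element.*

*When these hold, the list $G$ can be chosen so that $T$ and $\lambda$ depend only on $c$, at most $n$ multipliers are nonzero, and for every $b$*
$$\overline{\operatorname{conv}}\,S(b)=\Big\{x:\ \sum_i g(TA^i)x_i\ge g(Tb)\quad\forall g\in G,\ T\in\Gamma\Big\}.\tag{1}$$

For the cone $\mathbb S^k_+$ of positive semidefinite matrices we can treat every set of right-hand sides. We use the entries on and above the diagonal as coordinates.

**Theorem 2** (Semidefinite cone). *Let $K=\mathbb S^k_+$ with $k\ge2$, let $A$ be rational and invertible, and let $B\subseteq\mathbb R^n$. The following are equivalent.*

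1. *There is a Wolsey list for $B$.*
2. *The facet normals for all $b\in B$ lie in finitely many orbits.*
3. *$B\subseteq\frac1q\mathbb Z^n$ for some positive integer $q$.*

The next example shows how growing denominators produce new facets.

**Example 1.** Let $K=\{x:\ x_2x_3\ge x_1^2,\ x_2,x_3\ge0\}$, $A=I$ and $b=(\frac12,0,-\frac1{4q})$. A point of $S(b)$ has either $x_3=0$ and $x_2\ge q$, or $x_3\ge1$ and $x_2\ge1$. Hence $x_2+(q-1)x_3\ge q$ is valid. It is tight at $(0,q,0)$, $(1,q,0)$ and $(0,1,1)$. Symmetries preserve the quantity $4\pi_2\pi_3-\pi_1^2$, which equals $4(q-1)$ for this normal. So different values of $q$ give different orbits.

### 2.1 Form of the primal problem

Replacing $K$, $b$ and $g$ by $A^{-1}K$, $A^{-1}b$ and $g\circ A$, we assume in Sections 3–5 that $A=I$. Then $S(b)=\mathbb Z^n\cap(b+K)$ and $\Gamma\subseteq GL_n(\mathbb Z)$.

We fix $e\in\mathbb Z^n$ with $e+[0,1]^n\subseteq\operatorname{int}K$, and we fix $y_0\in\mathbb Z^n\cap\operatorname{int}K_*$. We write $K^+$ for the convex cone generated by $K\cap\mathbb Z^n$, which contains $\operatorname{int}K$. The stabilizer of $v$ in $\Gamma$ is denoted $\Gamma_v$.

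Let $f_c(b)$ be the optimal value of $(\mathcal P)$. It is finite exactly when $c\in K_*$. In that case $f_c$ is feasible for $(\mathcal D)$ by [12, Proposition 3], and so it is optimal for every $b$. Moreover,
$$f_{U^tc}(b)=f_c(Ub)\quad\forall U\in\Gamma,\qquad\qquad \sup_b\,\big(f_c(b)-c\cdot b\big)<\infty .\tag{2}$$
The supremum is finite because $b+e+[0,1]^n$ contains a point of $S(b)$.

## 3 Preliminary results for proving Theorem 1

In Sections 3 and 4, $\Gamma$ may be any subgroup of $GL_n(\mathbb Z)$ that preserves $K$. This generality is needed for an induction.

### 3.1 Reduction theory

**Theorem 3** ([10, Theorem 3.8 and Proposition-Definition 4.1]).

1. *If $\Pi_1,\Pi_2\subseteq K$ are rational polyhedral cones, then the family $\{U\Pi_1\cap\Pi_2:\ U\in\Gamma\}$ is finite.*
2. *If $\Pi\subseteq K$ is a rational polyhedral cone with $\operatorname{int}K\subseteq\Gamma\Pi$, then $\Gamma\Pi=K^+$.*
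3. *$\Gamma$ is of polyhedral type on $K$ if and only if $\Gamma^t$ is of polyhedral type on $K_*$.*

We also use Dickson's lemma: every subset of $\mathbb Z_+^r$ has finitely many minimal elements. In the next two proofs, $\Pi$ is a cone as in Definition 3.

**Lemma 1.** *If $\Gamma$ is of polyhedral type and $x\in K$, then the closure of the orbit $\Gamma x$ meets $K^+$.*

*Proof.* Let $\varphi(x)=\inf_{U\in\Gamma}y_0\cdot Ux$. This function is invariant and upper semicontinuous. Let $p_1,\dots,p_r$ be integer generators of $\Pi$. Dickson's lemma, applied to the vectors $(y_0\cdot Up_i)_{i\le r}$, gives $U_1,\dots,U_s\in\Gamma$ such that $\varphi(x)=\min_k y_0\cdot U_kx$ on $\Pi$. The set $\Pi'=\bigcup_kU_k\Pi$ is closed and lies in $K^+$.

Let $x_j=x+e/j\in\operatorname{int}K$. By the above, there is $V_j\in\Gamma$ with $V_jx_j\in\Pi'$ and $y_0\cdot V_jx_j=\varphi(x_j)$. Then
$$\varphi(x)+y_0\cdot V_je/j\le\varphi(x_j),\qquad \limsup_j\varphi(x_j)\le\varphi(x).$$
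Hence $V_je/j\to0$ and the sequence $V_jx_j$ is bounded. Any of its limit points lies in $\Pi'$ and is a limit point of $V_jx$. □

**Lemma 2.** *If $\Gamma$ is of polyhedral type and $v\in K\cap\mathbb Z^n$, then there is a rational polyhedral cone $\Pi_v\subseteq K$ with $K^+\subseteq\Gamma_v\Pi_v+\mathbb Rv$.*

*Proof.* A ray contains at most one point of $\Gamma v$. So Theorem 3(1) shows that $\Gamma v\cap\Pi$ is finite, say equal to $\{U_1^{-1}v,\dots,U_s^{-1}v\}$. Put $\Pi_v=\sum_kU_k\Pi$.

Let $x\in K^+$. By Theorem 3, the segment $[v,v+x]$ is covered by finitely many cones $U\Pi$. These are closed, so one of them contains both $v$ and $v+\varepsilon x$ for some $\varepsilon>0$. Then $U^{-1}v=U_k^{-1}v$ for some $k$. Thus $V=UU_k^{-1}$ fixes $v$, and $v+\varepsilon x\in V\Pi_v$. □

### 3.2 A volume inequality

For $y\in K_*\cap\mathbb Z^n$, let
$$L(y)=\operatorname{span}(K\cap\mathbb Z^n\cap y^\perp).$$
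Let $v(y)$ be the sum of a basis of $L(y)$ chosen from $K\cap\mathbb Z^n\cap y^\perp$.

Write $L=L(y)$ and $v=v(y)$. Every $l\in L$ satisfies $l\preceq hv$ for some $h\ge 0$, so $K+L=K+\mathbb Rv$. It also follows that $L$ is spanned by the integer points $z$ with $0\preceq z\preceq hv$ for some $h\ge 0$. Hence $L$ is $\Gamma_v$-invariant.

**Lemma 3.** *Let $\Gamma$ be of polyhedral type, and let $y,L,v$ be as above. There are constants $\kappa$ and $M$ such that:*

1. *For each $x\in K^+$ there is $V\in\Gamma_v$ with $\operatorname{dist}(Vx,L)\le\kappa\,y\cdot x$.*
2. *For all $\xi\in K_*\cap v^\perp$ and $u\in K$, we have $\xi\cdot u\le M(\xi\cdot e)(y\cdot u)$.*

*Proof.* 1. By Lemma 2, we can write $Vx=\sum_i\mu_ip_i+hv$, where $V\in\Gamma_v$, $\mu\ge0$ and the $p_i$ are integer generators of $\Pi_v$. If $p_i\notin L$, then $V^{-1}p_i$ is an integer point of $K\setminus L$, so $y\cdot V^{-1}p_i\ge1$. Therefore $\sum_{p_i\notin L}\mu_i\le y\cdot x$, which gives the bound.

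2. By homogeneity, it suffices to bound $s=(\xi\cdot u)/(\xi\cdot e)$ when $\xi\neq0$ and $y\cdot u\le1$. We may assume $s>0$. For $x\in K$, let
$$J(x)=\{z:\ 0\preceq z\preceq x\},\qquad\psi(x)=\operatorname{vol}J(x).$$
The function $\psi$ is $\Gamma$-invariant, nondecreasing, homogeneous of degree $n$ and positive on $\operatorname{int}K$.

Part 1, applied to $e+u$, gives $V\in\Gamma_v$ and $h>0$ with $V(e+u)\preceq\theta e+hv$. Here $\theta\ge1$ does not depend on $u$. Hence, for all $\tau\ge0$,
$$\psi(e+u+\tau v)\le\theta^n\,\psi\big(e+(\tau+h)v\big).$$
On the other hand, $J(e+\tau v)$ lies in the slab $0\le\xi\cdot z\le\xi\cdot e$. Its translates by $(i/s)u$, for $i=0,\dots,\lfloor s\rfloor$, therefore have disjoint interiors. They all lie in $J(e+u+\tau v)$. Thus
$$s\,\psi(e+\tau v)\le\theta^n\,\psi\big(e+(\tau+h)v\big)\qquad\forall\tau\ge0 .$$
If $s>\theta^n$, then $\psi(e+jhv)$ grows exponentially in $j$. But it is $O(j^n)$. So $s\le\theta^n$. □

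### 3.3 Facets through a strictly feasible point

We use two known results.

**Theorem 4.** *Let $D\subseteq\mathbb R^n$ be a full-dimensional convex set.*

1. *([11]; see [12, Theorem 4].) If $\operatorname{int}D\cap\mathbb Z^n=\emptyset$, then $D\subseteq Q+L$, where $Q$ is a polytope, $L$ is a rational subspace and $\operatorname{int}(Q+L)\cap\mathbb Z^n=\emptyset$.*
2. *([12, Proposition 2].) If $\operatorname{int}D\cap\mathbb Z^n\ne\emptyset$, then a linear function that is bounded below on $D\cap\mathbb Z^n$ is bounded below on $D$.*

**Lemma 4.** *Let $x\in\mathbb Z^n\cap\operatorname{int}(b+K)$. Every vector minimized over $S(b)$ at $x$ is a nonnegative combination of facet normals for $b$ that are minimized at $x$. In particular, it lies in $(K_*)^+$.*

*Proof.* The vectors minimized at $x$ form a closed convex subcone of $K_*$, which is therefore generated by its extreme rays. Let $\pi$ span an extreme ray, and let $\delta=\pi\cdot(x-b)>0$. Define
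$$D_s=\{z\in b+K:\ \pi\cdot(z-b)\le s\}.$$

The set $D_\delta$ has no interior integer point, so $D_\delta\subseteq Q+L$ as in Theorem 4(1). Suppose $\pi\cdot l<0$ for some $l\in L$. Then a small step from $x$ along $l$ enters $\operatorname{int}D_\delta$. This gives $x\in\operatorname{int}(Q+L)$, which is false. Hence $\pi$ vanishes on $L$.

The sets $D_s$, $s>0$, are homothetic, so all of them are bounded modulo the rational subspace $L$. Thus $\pi$ takes finitely many values on each $D_s\cap\mathbb Z^n$. Consequently there is $\varepsilon>0$ such that every $z\in S(b)$ has $\pi\cdot(z-x)=0$ or $\pi\cdot(z-x)>\varepsilon$.

Let $\eta$ be orthogonal to all $z-x$ of the first kind. Then $\eta$ is constant on the integer points of $D_{\delta+\varepsilon}$, and $x$ is interior to this set. By Theorem 4(2), $\eta$ is bounded on $D_{\delta+\varepsilon}$. By homogeneity, $|\eta\cdot u|\le M\pi\cdot u$ on $K$ for some $M>0$. For $z$ of the second kind this gives
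$$|\eta\cdot(z-x)|\le M\pi\cdot(z-x)+2M\delta\le M'\pi\cdot(z-x),\qquad M'=M(1+2\delta/\varepsilon).$$
So both vectors $\pi\pm\eta/M'$ are minimized at $x$. By extremality, $\eta$ is a multiple of $\pi$. Hence the differences $z-x$ of the first kind span $\pi^\perp$, and $\pi$ is a positive multiple of a facet normal. □

**Lemma 5.** *Let $c\in\operatorname{int}K_*$ and let $B$ be dense in $\mathbb R^n$. The points $b\in B$ for which $(\mathcal P)$ has an optimal solution in $\operatorname{int}(b+K)$ form a dense set.*

*Proof.* Optimal solutions exist, and by (2) they lie within a distance $R$ of $b$ that does not depend on $b$. The exceptional $b$ therefore lie in $\mathbb Z^n-\{u\in\partial K:\ |u|\le R\}$. This set is closed and nowhere dense. □

## 4 Cones without unipotent symmetries

Throughout this section, $\Gamma$ is of polyhedral type and has no unipotent element. Then *every $U\in\Gamma$ of spectral radius at most $1$ has finite order*. Indeed, its eigenvalues are roots of unity by Kronecker's theorem, so some power of $U$ has $1$ as its only eigenvalue, and that power must be $I$.

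We first prove a linear error bound.

**Proposition 1.** *For each $y\in K_*\cap\mathbb Z^n$ there is $\kappa$ such that $\operatorname{dist}(u,L(y))\le\kappa\,y\cdot u$ for all $u\in K$.*

*Proof.* Let $L=L(y)$, $v=v(y)$ and $H=\{U\in\Gamma_v:\ U^ty=y\}$.

We first show that $H$ is finite. Let $U\in H$ have spectral radius $r$. By the Perron–Frobenius theorem for cones [2], $U^t\xi=r\xi$ for some nonzero $\xi\in K_*$. Suppose $r>1$. Then $\xi\cdot v=0$, because $Uv=v$. Lemma 3(2) gives
$$r^j\,\xi\cdot e=\xi\cdot U^je\le M(\xi\cdot e)(y\cdot e)\qquad\forall j\ge1,$$
which is impossible. So every element of $H$ has finite order. By Minkowski's lemma, reduction modulo $3$ is injective on such a subgroup of $GL_n(\mathbb Z)$. Hence $H$ is finite.

Next, fix $s$ and let $Z=\{z\in\mathbb Z^n\cap\operatorname{int}K:\ y\cdot z\le s\}$. We show that $Z$ meets finitely many cosets of $L$. Since $L$ is rational, Lemma 3(1) gives points $z_1,\dots,z_q\in\mathbb Z^n\cap\operatorname{int}K$ with the following property: each $z\in Z$ satisfies $Vz\in z_i+L$ for some $i$ and some $V\in\Gamma_v$.

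The vector $y'=(V^{-1})^ty$ lies in $K_*\cap\mathbb Z^n$ and vanishes on $L$. Hence $y'\cdot z_i=y\cdot z\le s$. As $z_i$ is interior, there are finitely many possible $y'$. As $H$ is finite, there are finitely many possible $V$. Since $z\in V^{-1}z_i+L$, the claim follows.

Finally, let $u\in K$ satisfy $y\cdot u\le1$. The cube $u+e+[0,1]^n$ contains a point of $Z$, for a value of $s$ independent of $u$. So $\operatorname{dist}(u,L)$ is bounded for such $u$. The result follows by homogeneity. □

The next result says that, near each point of $K^+$, the cone coincides with its cone of feasible directions.

**Proposition 2.** *For each $v\in K^+$ there is $M\ge 0$ such that $w+Mv\in K$ for all $w\in K+\mathbb Rv$ with $|w|\le1$.*

*Proof.* We use induction on $n$. The case $v=0$ is trivial. If $v=\sum\mu_iz_i$ with $\mu_i>0$ and $z_i\in K\cap\mathbb Z^n$, then $v$ and $\sum z_i$ are each dominated by a multiple of the other. So we may assume that $v$ is a nonzero integer vector.

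*Step 1: the quotient cone.* Let $E=\operatorname{span}(K_*\cap\mathbb Z^n\cap v^\perp)$ and $L=E^\perp$. The subspace $L$ is rational, is $\Gamma_v$-invariant, and contains $v$. Proposition 1, applied to $K_*$ and $\Gamma^t$, gives $\operatorname{dist}(\eta,E)\le\kappa\,v\cdot\eta$ for all $\eta\in K_*$. Hence $|\eta\cdot l|\le\kappa|l|\,v\cdot\eta$ for $l\in L$, that is,
$$\kappa|l|\,v\pm l\in K\qquad\forall l\in L.\tag{3}$$
If $E=\{0\}$, this proves the proposition.

Otherwise, let $y$ be the sum of a basis of $E$ chosen from $K_*\cap\mathbb Z^n\cap v^\perp$. Then $K\cap y^\perp=K\cap L$, and (3) shows that $L(y)=L$. Let $P$ be the orthogonal projection onto $E$. Let $\widehat K$ be the closure of $PK$, and let $\Lambda$ be the lattice $P\mathbb Z^n$. By Proposition 1, $|w|\le\kappa'y\cdot w$ on $\widehat K$ for some $\kappa'$. So $\widehat K$ is a regular cone in $E$.

Each $U\in\Gamma_v$ induces a map $\widehat U=PU|_E$ that preserves $\widehat K$ and $\Lambda$. These maps form a group $\widehat\Gamma$. By Lemma 2, $\widehat\Gamma P\Pi_v$ contains $P(\operatorname{int}K)=\operatorname{int}\widehat K$. Hence $\widehat\Gamma$ is of polyhedral type, and Theorem 3(2) gives $\widehat K^+\subseteq PK$.

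The group $\widehat\Gamma$ has no unipotent element. Indeed, $U$ preserves $\{l\in L:-v\preceq l\preceq v\}$, which by (3) is a bounded neighborhood of $0$ in $L$. So if all eigenvalues of $\widehat U$ equal $1$, then $U$ has spectral radius at most $1$. Then $U$ has finite order, and $\widehat U=I$. Since $\dim E<n$, the induction hypothesis applies to $\widehat K$.

*Step 2: the height function.* Let $\sigma(w)=\inf\{h\ge0:\ w+hv\in K\}\in[0,\infty]$. This function is sublinear and $\Gamma_v$-invariant, and $\sigma(l)\le\kappa|l|$ on $L$ by (3). It is therefore finite on $K+L$, which contains $\widehat K\cap\Lambda$. Moreover,
$$\sigma(w)=\sigma(Uw)\le\sigma(\widehat Uw)+\kappa\|U\|\,|w|\qquad\forall w\in E,\ U\in\Gamma_v.\tag{4}$$

It suffices to find $M_0$ with $\sigma(w)\le M_0|w|$ on $\widehat K\cap\Lambda$. Indeed, this bound extends to $\widehat K$ by homogeneity and because $K$ is closed. For $w\in K+\mathbb Rv$ we then get $\sigma(w)\le\sigma(Pw)+\kappa|w|\le(M_0+\kappa)|w|$.

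*Step 3: descent.* Suppose there is no such $M_0$. Let $w_j$ maximize $\sigma(w)/|w|$ over the nonzero $w\in\widehat K\cap\Lambda$ with $|w|\le j$, and let $M_j$ be the maximum. Then $M_j\to\infty$, and so $r_j=|w_j|\to\infty$. Passing to a subsequence, assume $w_j/r_j\to\bar w$.

By Lemma 1, the closure of $\widehat\Gamma\bar w$ contains a point $p=\sum_i\mu_iz_i$ with $\mu_i\ge0$ and $z_i\in\widehat K\cap\Lambda$. Let $M'$ be the constant for $p$ given by the induction hypothesis. Choose $\delta>0$ with $M'\delta<1$ and $\delta(1+M'|p|)\le\frac14$. Choose $U\in\Gamma_v$ with $|\widehat U\bar w-p|<\delta$.

For large $j$, the vector $\widehat Uw_j-r_jp$ lies in $\widehat K+\mathbb Rp$ and has norm at most $\delta r_j$. Hence $\widehat Uw_j-(1-M'\delta)r_jp$ lies in $\widehat K$ and has norm at most $r_j/4$. Put
$$q_j=\sum_i\big\lfloor(1-M'\delta)r_j\mu_i\big\rfloor z_i .$$
Then $\widehat Uw_j-q_j\in\widehat K\cap\Lambda$, and for large $j$ its norm is at most $r_j/2$. By (4) and the choice of $M_j$,
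$$M_jr_j=\sigma(w_j)\le\tfrac12M_jr_j+r_j\sum_i\mu_i\sigma(z_i)+\kappa\|U\|r_j .$$
So $M_j$ is bounded, a contradiction. □

The two propositions together give proximity, uniformly over a rational polyhedral cone of objectives.

**Proposition 3** (Proximity). *Let $y_1,\dots,y_r\in K_*\cap\mathbb Z^n$. There is $R$ such that, for every $u\in K$, some $u'\in K\cap(u+\mathbb Z^n)$ satisfies $|u'|\le R$ and $y_i\cdot u'\le y_i\cdot u$ for all $i$.*

*Proof.* Suppose that $u_j\in K$ has no such $u'$ with $R=j$. Passing to a subsequence, there is an index set $\mathcal I$ such that $y_i\cdot u_j$ is bounded for $i\in\mathcal I$ and tends to infinity for $i\notin\mathcal I$. Let $y=\sum_{i\in\mathcal I}y_i$, $L=L(y)$ and $v=v(y)$.

By Proposition 1, $u_j$ stays at bounded distance from the rational subspace $L$. So there are $z_j\in L\cap\mathbb Z^n$ such that $u_j-z_j$ is bounded. These vectors lie in $K+L=K+\mathbb Rv$. By Proposition 2, there is one integer $M$ such that $u_j'=u_j-z_j+Mv\in K$ for all $j$.

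The sequence $u'_j$ is bounded. For $i\in\mathcal I$ we have $y_i\cdot u_j'=y_i\cdot u_j$, because $y_i$ vanishes on $L$. For $i\notin\mathcal I$ we have $y_i\cdot u'_j\le y_i\cdot u_j$ when $j$ is large. This is a contradiction. □

## 5 Wolsey's theorem up to symmetry

From now on $\Gamma$ is again the full symmetry group. We prove the two directions of Theorem 1 in the next two subsections.

### 5.1 Construction of a list

The passage from proximity to finitely many normals follows the idea of [5].

**Proposition 4.** *Let $\Gamma$ be of polyhedral type. Suppose that $B=\frac1q\mathbb Z^n$, or that $B=\mathbb R^n$ and $\Gamma$ has no unipotent element. Then there is a Wolsey list for $B$ in which $T$ and $\lambda$ depend only on $c$ and at most $n$ multipliers are nonzero. It satisfies (1) for all $b\in B$.*

*Proof.* By Theorem 3, there is a full-dimensional cone $\Pi$ with integer generators $y_1,\dots,y_r$ such that $\Gamma^t\Pi=(K_*)^+$.

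In both cases, the conclusion of Proposition 3 holds for all $u\in K\cap B$. For $B=\frac1q\mathbb Z^n$, it follows from Dickson's lemma applied to the vectors $(q\,y_i\cdot u)_{i\le r}$ within each of the $q^n$ classes of $B$ modulo $\mathbb Z^n$. Taking $u=x-b$, we obtain
$$f_c(b)=\min\{c\cdot x:\ x\in S(b),\ |x-b|\le R\}\qquad\forall c\in\Pi,\ b\in B.$$

Cut $\Pi$ by the hyperplanes $d^\perp$, where $d\in\mathbb Z^n$ and $0<|d|\le2R$. This gives finitely many closed, full-dimensional rational cones, which we call cells. Any two of the points $x$ above differ by such a vector $d$. So a point that is optimal for some $c$ interior to a cell is optimal on the whole cell. Thus $c\mapsto f_c(b)$ is linear on each cell, for every $b\in B$.

Let $G$ consist of the functions $f_\pi$, where $\pi$ runs over integer generators of the cells. Given $c\in(K_*)^+$, write $c=U^t\sum_i\lambda_i\pi_i$ with $U\in\Gamma$, $\lambda\ge0$ and at most $n$ generators $\pi_i$ of one cell. The function $(\sum_i\lambda_if_{\pi_i})\circ U$ is feasible for $(\mathcal D)$. Since $UB=B$, it follows from (2) that its value at every $b\in B$ is $f_c(b)$. So it is optimal.

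The inequalities in (1) are valid by weak duality. By the above, they imply $c\cdot x\ge f_c(b)$ for every $c\in\operatorname{int}K_*$. For $c\in K_*$, we have $f_{c+\varepsilon y_0}(b)\ge f_c(b)+\varepsilon y_0\cdot b$, so letting $\varepsilon\to0$ gives the same conclusion. Since $f_c(b)=-\infty$ for $c\notin K_*$, this proves (1). □

### 5.2 Necessity of the two conditions

**Proposition 5.** *If there is a Wolsey list for $B$, then the facet normals for all $b\in B$ lie in finitely many orbits. If $B$ is also dense, then $\Gamma$ is of polyhedral type.*

*Proof.* Let $b\in B$ and $c\in K_*\cap\mathbb Z^n$, and let $h=(\sum_g\lambda_gg)\circ U$ be optimal for $(\mathcal D)$. We sum only over those $g$ with $\lambda_g>0$.

Dual feasibility gives $h(z)\le c\cdot z$ on $\mathbb Z^n$, so $h(z)+h(-z)\le0$. Each $g$ satisfies $g(z)+g(-z)\ge g(0)\ge0$. Hence each $g$ in the sum is odd on $\mathbb Z^n$. Being subadditive, it is additive there, say $g(z)=\pi_g\cdot z$.

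We obtain $c=\sum_g\lambda_gU^t\pi_g$, and $g(Ub)\le U^t\pi_g\cdot x$ for all $x\in S(b)$. If $x$ is optimal for $c$, then $h(b)=c\cdot x$, so all these inequalities are equalities. Therefore *each $U^t\pi_g$ is minimized at every optimal solution for $c$*.

If $c$ is a facet normal, each $U^t\pi_g$ is thus a nonnegative multiple of $c$, and at least one is nonzero. The list is finite, so the first claim follows.

Now let $B$ be dense. Let $\Pi\subseteq K_*$ be a rational polyhedral cone containing all the vectors $\pi_g$ that lie in $(K_*)^+$. For $c\in\mathbb Z^n\cap\operatorname{int}K_*$, choose $b$ as in Lemma 5. By Lemma 4, all the $\pi_g$ used for $(b,c)$ lie in $(K_*)^+$. So $c\in\Gamma^t\Pi$.

Thus $\Gamma^t\Pi$ contains every rational point of $\operatorname{int}K_*$. By Theorem 3(1), it is closed relative to $\operatorname{int}K_*$, so it contains $\operatorname{int}K_*$. Theorem 3(3) completes the proof. □

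**Proposition 6.** *Let $\Gamma$ be of polyhedral type and let $B$ be dense. If the facet normals for all $b\in B$ lie in finitely many orbits, then $\Gamma$ has no unipotent element.*

*Proof.* By (2), there is $\gamma$ such that
$$f_\pi(b)-\pi\cdot b\le\gamma\tag{5}$$
for all these facet normals $\pi$ and all $b$.

Suppose that $U=I+N\in\Gamma$ is unipotent, with $N^k\ne0=N^{k+1}$ and $k\ge1$. For $u\in K$ and $s\in\mathbb Z$,
$$U^su=\sum_{i=0}^k\binom si N^iu\in K.\tag{6}$$
Dividing by $|s|^k$ and letting $s\to\pm\infty$, we see that $N^ku$ and $(-1)^kN^ku$ lie in $K$. Since $K$ is regular, $k$ is even and $N^ke\neq0$. Define the integer vectors
$$y=(N^k)^ty_0,\qquad \rho=(N^{k-1})^ty_0 .$$
Then $y\in K_*$ and $y\cdot e>0$.

Suppose $u\in K$ and $y\cdot u=0$. By (6), $y_0\cdot U^su$ is a polynomial in $s$ of degree at most $k-1$ that is nonnegative on $\mathbb Z$. As $k-1$ is odd, its coefficient of $s^{k-1}$ vanishes. Thus
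$$u\in K,\ \ y\cdot u=0\quad\Longrightarrow\quad\rho\cdot u=0.\tag{7}$$
We will construct a point that violates (7).

For $j\ge1$, let $c_j=y_0+jy$. We have $y\cdot U^se=y\cdot e$ and $\rho\cdot U^se=\rho\cdot e+s\,y\cdot e$. Choose $s$ so that $\rho\cdot U^se/j$ is as close as possible to $\frac12$. By Lemma 5, a small perturbation of $U^se/j$ gives $u_j\in\operatorname{int}K$ such that
$$y\cdot u_j=O(1/j),\qquad\rho\cdot u_j=\tfrac12+O(1/j),\qquad b_j=-u_j\in B,$$
and such that $c_j$ is minimized over $S(b_j)$ at a point $x_j\in\operatorname{int}(b_j+K)$. Put $w_j=x_j+u_j\in K$.

By Lemma 4, $c_j=\sum_i\lambda_i\pi_i$, where $\lambda\ge0$ and the $\pi_i$ are facet normals for $b_j$ minimized at $x_j$. Let $v=v(y)$. Write $c_j=c'_j+c''_j$, where $c'_j$ collects the terms with $\pi_i\cdot v=0$.

The terms of $c''_j$ have $\pi_i\cdot v\ge1$, so their total weight is at most $c_j\cdot v=y_0\cdot v$. By (5), $c_j''\cdot w_j\le\gamma\,y_0\cdot v$.

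The vector $c_j'$ is minimized at $x_j$, and $0\in S(b_j)$. Together with Lemma 3(2), this gives
$$c_j'\cdot w_j\le c_j'\cdot u_j\le M(c_j\cdot e)(y\cdot u_j)=O(1).$$

Adding the two bounds yields $y_0\cdot w_j+j\,y\cdot w_j=O(1)$. So $w_j$ has a limit point $w\in K$ with $y\cdot w=0$. But $w_j-u_j$ is integral, so $\rho\cdot w\in\frac12+\mathbb Z$. This contradicts (7). □

*Proof of Theorem 1.* Proposition 4 shows that statement 4 implies statement 1 and the final assertions. Statement 1 implies statement 2 trivially, and it implies statement 3 by Proposition 5. By Propositions 5 and 6, each of statements 2 and 3 implies statement 4. □

## 6 The standard cones

We return to a general invertible matrix $A$. Polyhedral type passes to subgroups of finite index, since $\Pi$ can be replaced by the sum of finitely many of its translates.

### 6.1 The semidefinite cone

We need the following result.

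**Theorem 5** ([8, 13]). *Suppose that a subgroup of $SL_n(\mathbb Z)$, $n\ge2$, preserves no finite union of proper nonzero subspaces of $\mathbb R^n$. Suppose also that it contains a matrix with a simple eigenvalue larger in modulus than all its other eigenvalues. Then every infinite invariant subset of $\mathbb R^n/\mathbb Z^n$ is dense.*

*Proof of Theorem 2.* Since $A$ is rational, the maps $X\mapsto WXW^t$ are symmetries for all $W$ in a subgroup of finite index of $SL_k(\mathbb Z)$. Let $\Gamma_1$ be the group of these maps. It is of polyhedral type by the reduction theory of positive definite forms [1, Chapter II]. So statement 3 implies statement 1 by Proposition 4. Statement 1 implies statement 2 by Proposition 5.

Assume statement 2. It then also holds for $B'=\Gamma_1B+A\mathbb Z^n$. The group $\Gamma_1$ contains a unipotent element, obtained from a power of an elementary matrix. By Proposition 6, $B'$ is not dense.

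Subgroups of finite index in $SL_k(\mathbb Z)$ are Zariski dense in $SL_k(\mathbb R)$, which acts irreducibly on symmetric matrices. Hence every subgroup of finite index in $\Gamma_1$ acts irreducibly. A suitable power of a matrix $W\in SL_k(\mathbb Z)$ with positive entries gives an element of $\Gamma_1$ with a simple dominant eigenvalue. So Theorem 5 applies, and $B'$ is finite modulo $A\mathbb Z^n$.

Consequently, each $b\in B$ satisfies $(T-I)b\in A\mathbb Z^n$ for all $T$ in a subgroup of finite index. The rational matrices $T-I$ have no common nonzero kernel vector, so $b$ is rational. Since $B$ is finite modulo $A\mathbb Z^n$, statement 3 follows. □

### 6.2 The nonnegative orthant

Theorem 1 also determines which real square matrices satisfy Wolsey's theorem up to symmetry in the linear case. For a totally real number field $F$, let $\iota(F)\subseteq\mathbb R^{[F:\mathbb Q]}$ be its image under the vector of its real embeddings.

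**Corollary 1.** *Let $K=\mathbb R^n_+$ and let $A$ be real and invertible. There is a Wolsey list for $\mathbb R^n$ if and only if, after permuting the rows of $A$ and multiplying them by nonzero reals,*
$$A\mathbb Q^n=\iota(F_1)\times\dots\times\iota(F_r)$$
*for some totally real number fields $F_i$, possibly equal to $\mathbb Q$.*

*Proof.* The diagonal symmetries form a subgroup $\Delta$ of finite index in $\Gamma$. So there is no unipotent element, and it remains to decide when $\Delta$ is of polyhedral type.

Suppose that $A$ has the stated form. For each $i$, a subgroup of finite index of the totally positive units of $F_i$ acts by symmetries on the $i$th block of coordinates. By Dirichlet's unit theorem, it acts cocompactly on the interior rays of that block's orthant. Each block is therefore of polyhedral type, and so is the product.

Conversely, let $\Delta$ be of polyhedral type. The $\mathbb Q$-algebra spanned by $\Delta$ consists of real diagonal matrices and acts faithfully on $A\mathbb Q^n$. It is thus a product of totally real number fields. Its idempotents split $A\mathbb Q^n$ and $K$ into blocks of coordinates, each of polyhedral type. Consider one block, with field $F$ and rational points $V\cong F^d$.

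If $F=\mathbb Q$, then $\Delta$ acts trivially on the block. The block is then a rational simplicial cone, which splits into rays.

Let $F\ne\mathbb Q$. For each embedding $\chi$ of $F$, there are $d$ coordinates on which $F$ acts through $\chi$. A nonzero vector of $V$ has a nonzero $\chi$-part for every $\chi$. Two vectors of $V$ with proportional $\chi$-parts are proportional over $F$.

Choose one coordinate for each $\chi$. Consider the point with these coordinates equal to $1$ and the others equal to $\varepsilon$. Move it into $\Pi$ by $\Delta$, normalize it, and let $\varepsilon\to0$. Ratios of coordinates belonging to the same $\chi$ are invariant. So a limit point is a nonzero point of $\Pi$ supported on the chosen coordinates. Hence some generator of $\Pi$, which lies in $V$, has exactly this support.

If $d\ge2$, make two choices that agree at one embedding and differ at another. The two resulting vectors are proportional over $F$ but have different supports, which is impossible. So $d=1$, and $V$ is a coordinatewise rescaling of $\iota(F)$. □

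### 6.3 The Lorentz cone

**Corollary 2.** *Let $K$ be the Lorentz cone in $\mathbb R^n$, $n\ge3$, and let $A$ be real and invertible. Put $Q(x)=(Ax)_n^2-\sum_{i<n}(Ax)_i^2$. There is a Wolsey list for $\mathbb R^n$ if and only if $Q$ is a multiple of a rational form with no nonzero rational zero. This is possible only for $n\le4$.*

*Proof.* We use the coordinates of Section 2.1. A symmetry multiplies $Q$ by a positive scalar and is unimodular, so it preserves $Q$.

Suppose a list exists. For a nonzero $v\in\partial K$, the set $K+\mathbb Rv$ is not closed. The conclusion of Proposition 2 would make it closed, so $\partial K$ has no nonzero integer point. Hence $\Pi\setminus\{0\}\subseteq\operatorname{int}K$.

If $Q'$ is any invariant quadratic form, then $Q'/Q$ is bounded on $\Pi\setminus\{0\}$, and hence on $\operatorname{int}K$. So $Q'$ vanishes on $\partial K$ and is a multiple of $Q$. The invariant forms are the solutions of a rational linear system, so $Q$ is a multiple of a rational form. This form has no nonzero rational zero, and Meyer's theorem gives $n\le4$.

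Conversely, for such a form $\Gamma$ acts cocompactly on the interior rays of $K$ [4, §8], so it is of polyhedral type. Given a unipotent element, (6) and the identity $Q(U^se)=Q(e)$ would make $N^ke$ a nonzero integer zero of $Q$. So there is none. □

For example, the translates of $\sqrt{x_1^2+x_2^2}\le\sqrt3\,x_3$ have a Wolsey list, and those of $\sqrt{x_1^2+x_2^2}\le x_3$ do not.

## 7 Remarks

Statement 4 of Theorem 1 resembles Godement's criterion, which detects cocompactness of arithmetic lattices in semisimple groups by the absence of unipotent elements [4]. Here the cone need not be homogeneous, and the action need not be cocompact. Rational polyhedral cones satisfy statement 4. So does any product of cones that satisfy it under a product group with the property that this group has finite index in the full symmetry group.

Our results concern pure integer programs with invertible $A$. In particular, they do not contain Wolsey's theorem for matrices with more rows than columns, and we do not treat continuous variables. The proofs use compactness and give no bound on the size of a list. Finally, we do not know whether the hypothesis of polyhedral type in statement 3 can be weakened.
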